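# A Counting Proof of the Optimality of Greedy Slot Exchange in Ground Delay Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vossen and Ball modeled the exchange of arrival slots in a Ground Delay Program as an assignment problem in which each flight has an earliest arrival time and a goal slot. Their main result is that minimizing a strictly increasing, strictly convex power of the goal deviations also minimizes the maximum deviation lexicographically, minimizes total delay, and can be done greedily. We derive this result from one counting inequality, without interchange arguments or alternating paths. The same inequality gives their theorems on total delay and on Ration-by-Schedule. These results concern the model without latest arrival times. For the variant in which no flight may be moved later than its current slot, we show with three flights that their adjusted greedy procedure is not always optimal.

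**Keywords:** ground delay programs; slot exchange; lexicographic minimax; greedy algorithms; equity

## 1. INTRODUCTION

When the arrival capacity of a U.S. airport falls, the Federal Aviation Administration may hold inbound flights at their origins under a *Ground Delay Program* (GDP). Arrival slots are first distributed by *Ration-by-Schedule* (RBS), and slots freed by cancelations are then exchanged by *Compression*. Vossen and Ball [9] explained the fairness of these procedures by means of an assignment model, OPTIFLOW. Their central result (Theorems 3.3 and 3.4 of [9]) concerns the exchange of slots when flights are restricted only by their earliest arrival times. With a suitable convex cost, the model lexicographically minimizes the maximum deviation of flights from their goal slots, it minimizes total delay, and a greedy procedure solves it. Their proof uses one slot-by-slot interchange argument for the lexicographic claim, another for the greedy procedure, and an analysis of alternating paths for total delay.

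In scheduling terms, the greedy procedure is the earliest-due-date rule, which has a long history. Its optimality for maximum lateness goes back to Jackson [4] and, with release dates and preemption, to Horn [3]; further lateness properties are given by Stoyenko and Georgiadis [7]. Hoffman [2] showed that the interchange inequality for costs makes greedy solutions of transportation problems optimal. The closest work on convex objectives is in queueing. Moyal [6] compares convex functions of lateness by decomposing a permutation into reordering transpositions and applying majorization inequalities. Sun, Koksal, and Shroff [8] treat increasing Schur-convex functions of lateness for unit jobs in a more general stochastic model, by comparing backlogs along sample paths.

Our objective is a simpler proof of the result of Vossen and Ball. We observe that the greedy procedure has the fewest overdue flights at every moment, whatever grace period is allowed. Integrating this count over time gives a family of quantities that the procedure minimizes simultaneously, and all three objectives can be read off from them. The proof never modifies an assignment, needs no assumption that goals are distinct, and invokes no outside theorem. Its ingredients are classical. The counting lemma is a "greedy stays ahead" argument [5] and a deterministic relative of the backlog comparisons in [8], and the representation of a convex function by hinge functions is that of Hardy, Littlewood, and Pólya [1]. Our contribution is the short route that they provide to Theorems 3.1–3.4 of [9].

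We do not prove the remaining theorem of [9], Theorem 3.5, because it is false as stated. It asserts that an adjusted greedy procedure is optimal when no flight may be moved later than its current slot.

The paper has three further sections. Section 2 fixes the notation and the procedures, Section 3 contains the proofs, and Section 4 gives the counterexample to Theorem 3.5 of [9].

## 2. GDP PROCEDURES

We use the following notation:

- $F$, the finite nonempty set of flights that have not been canceled;
- $S$, the finite set of slots, each identified with its time;
- $oag_i$, the scheduled arrival time of flight $i$;
- $e_i$, the earliest arrival time of flight $i$ (written $erta_i$ in [9]);
- $g_i$, the goal time of flight $i$.

In [9] each goal is a slot owned by the flight's airline. Here the goals may be any real numbers, and they may coincide.

An *assignment* $x$ gives each flight $i$ a slot $x_i \ge e_i$, with no slot used twice. We assume that an assignment exists. The *deviation* of flight $i$ is $x_i-g_i$, and the *total delay* of $x$ is $\sum_i (x_i-oag_i)$. A *partial* assignment $y$ may leave flights without a slot, in which case we write $y_i=\infty$.

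We say that a partial assignment $y$ *respects the goals* if

$$
\text{whenever } e_i\le s<y_i,\ \text{ slot } s \text{ is held by a flight } h \text{ with } g_h\le g_i. \tag{1}
$$

This is the only property of the following two procedures that we need.

### 2.1. Ration-by-Schedule

RBS takes the flights in order of scheduled arrival and gives each the earliest free slot that it can use. If flight $i$ does not receive a slot $s$ with $e_i\le s<y_i$, then a flight treated before $i$ already holds it. Thus RBS respects the goals $g_i=oag_i$.

### 2.2. Greedy Slot Exchange

The greedy procedure (Fig. 7 of [9]) takes the slots in chronological order. Each slot goes to a flight with the earliest goal among the unassigned flights that can use it, and stays empty if there is none. If $e_i\le s<y_i$, then flight $i$ was a candidate for $s$, so (1) holds.

## 3. OPTIMALITY OF SLOT ALLOCATION AND EXCHANGE

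All results in this section rest on the following count.

LEMMA 3.1: Let $y$ respect the goals and let $x$ be any assignment. Among the flights with $g_i\le v$, at least as many arrive by time $u$ under $y$ as under $x$, for all real $u$ and $v$.

PROOF: Fix $v$ and count only the flights with $g_i\le v$. Suppose that $x$ gets ahead of $y$, and let $s$ be the first slot at which it does. Since $x$ gains at most one flight at $s$, no counted flight holds $s$ under $y$. Since $x$ is ahead, some counted flight $i$ has $e_i\le x_i\le s<y_i$. By (1), slot $s$ is then held under $y$ by a flight with goal at most $g_i\le v$, a contradiction. □

Taking $u$ and $v$ large shows that $y$ leaves no flight without a slot. Both procedures of Section 2 therefore produce assignments.

### 3.1. Total Delay

The OPTIFLOW model chooses an assignment that minimizes $\sum_i c_i(x_i)$. Theorem 3.1 of [9] concerns the costs $c_i(s)=w_i(s-oag_i)^{1+\epsilon}$, where $w_i>0$ and usable slots satisfy $s\ge oag_i$. It is a special case of the next result, which is not needed for the main theorem.

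THEOREM 3.2: If each $c_i$ is strictly increasing on the slots that flight $i$ can use, then every optimal assignment minimizes total delay. Moreover, all assignments of minimum total delay use the same slots.

PROOF: Let $x$ minimize cost and let $y$ minimize total delay. In neither assignment can a flight move to an earlier empty slot, so both satisfy (1) with all goals equal. By Lemma 3.1, applied in both directions, they have the same number of arrivals by every time. Hence they use the same slots and have the same total delay. Since $y$ was any delay minimizer, the second claim also follows. □

### 3.2. Slot Exchange

Let $K=\{s-g_i : i\in F,\ s\in S,\ s\ge e_i\}$ be the set of possible deviations, with least and greatest elements $k_{\min}$ and $k_{\max}$. Let $D_k(x)$ be the number of flights with deviation $k$. The fairness criterion of [9] is the lexicographic minimization of

$$
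D(x)=\bigl(D_{k_{\max}}(x),\ldots,D_{k_{\min}}(x)\bigr),
$$

where $k$ runs through $K$ in decreasing order. The corresponding OPTIFLOW objective is

$$
\operatorname{cost}(x)=\sum_{i\in F} W(x_i-g_i),
$$

with $W(k)=(k-k_{\min})^{1+\epsilon}$ and $\epsilon>0$. The following main theorem contains Theorems 3.3 and 3.4 of [9].

THEOREM 3.3: Let $W$ be strictly increasing and strictly convex on $[k_{\min},k_{\max}]$. An assignment minimizes cost if and only if it lexicographically minimizes $D$. These assignments all minimize total delay. They include every assignment that respects the goals, and in particular the greedy assignment.

PROOF: Let $y$ respect the goals, and let $x$ be any assignment. For real $\theta$, write the total deviation in excess of $\theta$ as

$$
E_\theta(x)=\sum_{i\in F}(x_i-g_i-\theta)^+=\int_{-\infty}^{\infty}\bigl|\{i: g_i\le u-\theta,\ x_i>u\}\bigr|\,du,
$$

where $a^+=\max\{a,0\}$. The two expressions agree because flight $i$ is counted exactly when $g_i+\theta\le u<x_i$. By Lemma 3.1 with $v=u-\theta$, the integrand for $y$ is nowhere larger than that for $x$. Thus

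$$
E_\theta(y)\le E_\theta(x)\qquad\text{for all }\theta. \tag{2}
$$

We now read off the three objectives.

- *Total delay* equals $E_{k_{\min}}$ plus a constant, so $y$ minimizes it.

- *Cost* equals a constant plus $\sum_{\theta\in K,\ \theta<k_{\max}} a_\theta E_\theta$, with every $a_\theta>0$. Indeed, the broken line through the points $(k,W(k))$, $k\in K$, has positive and strictly increasing slopes. If $a_{k_{\min}}$ is its first slope and each other $a_\theta$ is its increase in slope at $\theta$, then $W(k)=W(k_{\min})+\sum_\theta a_\theta(k-\theta)^+$ on $K$.

- *Lexicographic order.* Suppose $D(x)\ne D(y)$, and let $k$ be the largest deviation at which they differ. Both vectors sum to $|F|$, so $k$ has an immediate predecessor $\theta$ in $K$, and
$$
E_\theta(x)-E_\theta(y)=(k-\theta)\bigl(D_k(x)-D_k(y)\bigr).
$$
The right side is nonzero, so by (2) it is positive.

Hence, if $D(x)\ne D(y)$, then $x$ is strictly worse than $y$ both lexicographically and in cost. If $D(x)=D(y)$, then $x$ ties with $y$ in all three objectives. □

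Several slots may be allowed to share a time. It suffices to order such slots arbitrarily and to compare slots by this order in (1) and in the proof of Lemma 3.1. The proof of Theorem 3.3 is then unchanged.

### 3.3. Slot Allocation

Theorem 3.2 of [9] is the case in which the goals are the scheduled times.

COROLLARY 3.4: Suppose that $e_i\ge oag_i$ for all $i$, and let $\epsilon>0$. The RBS assignment and every minimizer of $\sum_i(x_i-oag_i)^{1+\epsilon}$ lexicographically minimize the maximum delay.

PROOF: Apply Theorem 3.3 with $g_i=oag_i$ and $W(k)=k^{1+\epsilon}$. RBS respects these goals by Section 2.1. □

### 3.4. Implications

Inequality (2) explains why efficiency and equity agree in this model. The smallest threshold $\theta$ measures total delay, the largest thresholds decide the lexicographic comparison, and a convex cost is a positive combination of thresholds. One assignment is best at all thresholds, so the choice among these objectives does not affect its optimality. In particular, the set of optimal assignments does not depend on $\epsilon$.

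## 4. SLOT EXCHANGE WITH LATEST ARRIVAL TIMES

Compression never moves a flight to a later slot. To reproduce this guarantee, Vossen and Ball take a current assignment $I$ and add the constraints

$$
x_i\le I_i\qquad\text{for all } i\in F. \tag{3}
$$

Their adjusted procedure (Fig. 8 of [9]) is the greedy procedure with one override: a flight that is still unassigned when its current slot is reached receives that slot. Theorem 3.5 of [9] states that this procedure minimizes cost subject to (3).

### 4.1. A Counterexample

THEOREM 4.1: For every $\epsilon>0$ there is an instance with three noncanceled flights in which the adjusted procedure minimizes neither the cost with $W(k)=(k-k_{\min})^{1+\epsilon}$ nor, lexicographically, the vector $D$, subject to (3).

PROOF: Let $b>0$ and take slots at times $-b,0,1,2,3,4$. The first three were held by canceled flights of airlines $C$, $B$, and $Q$, respectively. Airlines $A$, $B$, and $C$ each have one remaining flight, which we name after the airline. Each flight's goal is the earliest slot that its airline owns, as in the default rule of [9].

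| Flight | Earliest time | Current slot | Goal | Adjusted procedure $y$ | Alternative $z$ |
|---|---|---|---|---|---|
| $A$ | 1 | 2 | 2 | 2 | 1 |
| $B$ | 1 | 3 | 0 | 1 | 3 |
| $C$ | 2 | 4 | $-b$ | 3 | 2 |

No flight can use the first two slots. The adjusted procedure gives slot 1 to $B$, whose goal precedes that of $A$. The override then gives slot 2 to $A$, and $C$ receives slot 3. The deviations under $y$ are $(0,1,b+3)$. The assignment $z$ also satisfies (3), and its deviations are $(-1,3,b+2)$. Thus $z$ has the smaller maximum deviation.

Since $k_{\min}=-1$, we have, with $p=1+\epsilon$,

$$
\operatorname{cost}(y)-\operatorname{cost}(z)=(b+4)^p-(b+3)^p+1+2^p-4^p. \tag{4}
$$

As $(b+4)^p-(b+3)^p\ge p(b+3)^\epsilon$, this is positive for large $b$. □

For example, $\epsilon=1/2$ and $b=5$ give the difference $20-14\sqrt2>0$.

The proof in [9] fails where it interchanges the flights $f_{i_2}$ and $f_{i'}$ and asserts that the cost does not rise. Flight $f_{i'}$ need not have been available when the procedure chose $f_{i_2}$, so it may have the earlier goal. In our example these flights are $B$ and $C$.

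### 4.2. Implications

Two properties of the adjusted procedure survive. First, it satisfies (3), thanks to the override, and it minimizes total delay. The latter holds because it never leaves a slot empty while an unassigned flight can use it, so that Theorem 3.3 applies with all goals equal. Second, if the plain greedy assignment happens to satisfy (3), then the override never changes a choice, provided that ties are broken alike. The two procedures then agree and are optimal. Vossen and Ball report such agreement in 70% of their historical instances.

In general, however, no procedure can minimize both the cost and $D$ under (3). Take $b=1$ and $\epsilon=1/2$ above. Then $z$ is the only assignment satisfying (3) that gives slot 2 to $C$, and so it is the only one with maximum deviation below 4. Yet (4) equals $5\sqrt5+2\sqrt2-15<0$, so $z$ does not minimize cost. Once flights are guaranteed their current slots, the convex and lexicographic objectives define different models, and one must choose between them.
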